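# Connection Density Sets the Avalanche Exponents of Balanced, Pulse-Coupled Integrate-and-Fire Modules

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Simulations suggest that a densely wired neural module produces critical avalanches because its neurons share presynaptic partners. We prove a theorem of this kind for a recurrent spiking network. The module has $N$ excitatory and inhibitory leaky integrate-and-fire neurons on a fixed random graph of density $p$. Synapses are instantaneous, balanced and of size $N^{-1/2}$, and axonal latencies are random. There is no input after an initial stimulus. We observe the module over a fixed period, with bins of width $N^{-1+o(1)}$ and at least $(\ln N)^7/N$. As $N\to\infty$, we determine the number of avalanches at every polynomial scale below a cutoff, up to factors $N^{o(1)}$. On small polynomial scales the size and duration distributions are power laws. Their exponents $\tau,\alpha$ and the size-duration exponent $\gamma$ depend on $p$ alone. They satisfy $(\alpha-1)/(\tau-1)=\gamma$ exactly, with $1<\tau<2<\alpha$. When the bin equals the mean inter-spike interval, sizes follow another power law determined by $p$, and durations are at most polylogarithmic.

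**Key words:** neuronal avalanche, connection density, excitation-inhibition balance, integrate-and-fire network, crackling noise

# Introduction

When the spikes of many cortical neurons are pooled and binned, the runs of nonempty bins, called avalanches, have broadly distributed sizes $S$ and durations $T$ [1]. The data are usually summarized by $P(S)\sim S^{-\tau}$, $P(T)\sim T^{-\alpha}$ and $S\sim T^\gamma$. The crackling-noise relation $(\alpha-1)/(\tau-1)=\gamma$ serves as a test of criticality [2]. Measured exponents vary, and often differ from the critical branching values $(3/2,2,2)$ [3].

Liang, Wang and Zhou [4] found numerically that such avalanches appear when a sparse balanced network is rewired into dense modules. They gave two explanations. Structurally, neurons in a dense module have many common neighbors. Dynamically, fitted field equations for the module approach a Hopf bifurcation (see also [5]). The exponents themselves were only measured. This leaves open whether density alone can generate power laws and the scaling relation in a closed spiking network.

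Earlier theory of shared input mostly prescribes the common signal. Units driven by a common varying rate can show approximate power laws [6,7], and latent-variable models can pass the crackling test numerically [8]. For threshold neurons, Taillefumier and Magnasco identified shared white noise as the borderline between smooth and singular firing-time distributions [9]. Singularity was proved by Krylov for a large shared fraction [10], and by Benjamini and Shamov for two independent standard Brownian motions [11]. Mallein and Miłoś established the typical persistence exponent above a frozen Brownian wall and showed that it exceeds $1/2$ [12]. Population limits with a prescribed common noise are studied in [13]. To our knowledge, the three avalanche exponents have not been derived for a recurrent integrate-and-fire network with fixed dense random wiring.

Here we derive them for a balanced module with pulse synapses and random latencies. No common signal is imposed. The main obstacle is that every synapse is used repeatedly, so the spikes depend on the wiring through which they later travel. We overcome it by bounding the information that past spikes reveal about the wiring. This shows that balance is maintained, and that in short time windows the fixed synapses act as newly drawn ones, even for rare events. The avalanches can then be counted.

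# Results

**A recurrent module with fixed random wiring**

The model is a dense, autonomous variant of Brunel's network [14]. Neuron $j$ has weight $s_j=w_E>0$ if it is excitatory and $s_j=-w_I<0$ if it is inhibitory. We assume balance:
$$\sum_j s_j=O(\sqrt N).\tag{1}$$
The excitatory fraction is therefore close to $q=w_I/(w_E+w_I)$, for example 80% when $w_I=4w_E$. Condition (1) allows a mean recurrent feedback of order one and of either sign. A related scaling is studied for rate networks in [15].

The connections $A_{ij}$, $1\le i,j\le N$, are independent Bernoulli($p$) variables with $0<p<1$. They are drawn once and never change. The voltages obey
$$dV_i=-\frac{V_i}{\tau_m}\,dt+\frac1{\sqrt N}\sum_j s_jA_{ij}\,dD_j(t),\tag{2}$$
where $D_j(t)$ counts the spikes of $j$ delivered by time $t$. When $V_i\ge\theta>0$, neuron $i$ fires and is held at $V_r<\theta$ for a time $t_{\rm ref}>0$.

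An axon transmits one spike at a time, to all its targets simultaneously. A spike emitted at $t$ is delivered at $\max(t,t')+d+\xi$. Here $t'$ is the delivery time of the neuron's previous spike, if there is one, and $d>0$. The variables $\xi$ are independent exponentials whose mean is the unit of time. All neurons are made to fire at time $0$, and there is no further input. All parameters stay fixed as $N\to\infty$.

Fix $t_0>d$ and $t_1>t_0+t_{\rm ref}$. Divide time into bins of width $\Delta$. An avalanche is a maximal run of bins that contain an emitted spike. Its duration $T$ is its number of bins, and its size $S$ is its number of spikes. We count the avalanches that begin in $[t_0,t_1]$. "With high probability" (whp) means with probability tending to one, over the wiring and the latencies.

**A spectrum determined by the density**

Two neurons share a fraction $p$ of their inputs. Accordingly, let $W,B$ be independent standard Brownian motions, let $\beta^2=p/(1-p)$, and put $X=\beta W+B$. Write $P_W,E_W$ for conditioning on $W$, and set
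$$Z(R)=P_W\Big(\max_{[0,R]}X<1\Big).$$
The typical decay of $Z$ is the subject of [12]. We need its large deviations:
$$f_-(a)=1+\lim_{\varepsilon\downarrow0}\limsup_{R\to\infty}\frac{\ln P(Z(R)\ge R^{1/2-a-\varepsilon})}{\ln R},$$
$$f_+(a)=1+\lim_{\varepsilon\downarrow0}\limsup_{R\to\infty}\frac{\ln P(Z(R)\le R^{1/2-a+\varepsilon})}{\ln R}.$$
Put $f=\min(f_-,f_+)$. This function depends only on $p$. Analogous multifractal spectra are known near random fractal boundaries [16].

**Proposition 1.** *Both upper limits may be replaced by lower limits, and $f_-,f_+,f$ are concave. There is $a_0\ge1+p/\pi$ with $f(a_0)=1$, $f=f_-$ to its left and $f=f_+$ to its right. The function $f$ has exactly one zero $\gamma>a_0$, and*
$$1+2\sqrt{p/\pi}\;\le\;\gamma\;\le\;\frac12+\frac{(1+\sqrt{2p})^2}{2(1-p)}.\tag{3}$$
*The point $a_-=\inf\{f>0\}$ lies in $[1/2,1)$. Both $f(1)$ and the left derivative $\nu=f'(1-)$ lie in $(0,1)$. The numbers*
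$$\alpha=1+f(1)+(\gamma-1)\nu,\qquad\tau=1+\frac{\alpha-1}{\gamma}\tag{4}$$
*satisfy $1+1/\gamma<\tau<2<\alpha<1+\gamma$.*

**Avalanche exponents and the scaling relation**

Define
$$a(x)=\frac{1-\gamma x}{1-x},\qquad G(x)=(1-x)f(a(x)),\qquad x_*=\frac{1-a_-}{\gamma-a_-}.$$
The function $G$ is concave, with $G'(0+)=1-\alpha<-1$. It is positive and continuous on $[0,x_*)$, and negative on $(x_*,1)$.

**Theorem 1.** *In the module above, let the bin width be deterministic with $(\ln N)^7\le N\Delta\le N^{o(1)}$.*

*(i) For every $x\in[0,x_*)$, in probability,*
$$\frac{\ln\#\{T\ge N^x\}}{\ln N}\to G(x),\qquad\frac{\ln\#\{S\ge N^{\gamma x}\}}{\ln N}\to G(x).$$
*For $x>x_*$, whp no avalanche has $T\ge N^x$.*

*(ii) Let $0<x<x+\varepsilon<x_*$. Among the avalanches with $S\ge N^{\gamma x}$, the fraction with $S\le N^{\gamma x+\varepsilon}$ and $N^{x-\varepsilon}\le T\le N^{x+\varepsilon}$ tends to one in probability.*

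*(iii) If also $p\le0.17$, then whp the mean size of the avalanches with $N^x\le T\le N^{x+\varepsilon}$ lies between $N^{\gamma x-\varepsilon}$ and $N^{\gamma(x+2\varepsilon)}$.*

Let $P_N$ be the empirical distribution of the avalanches. The counts in (i) are monotone in $x$, so the convergence is locally uniform. Dividing by the count at $x=0$ gives the power laws.

**Corollary.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$ there is $x_\varepsilon>0$ with the following property. For any $0<x<x_\varepsilon$, whp, for all $n\in[N^x,N^{x_\varepsilon}]$,*
$$n^{1-\tau-\varepsilon}\le P_N(S\ge n)\le n^{1-\tau+\varepsilon},\qquad n^{1-\alpha-\varepsilon}\le P_N(T\ge n)\le n^{1-\alpha+\varepsilon}.$$

Thus the numbers in (4) are the observed exponents, and the crackling relation holds exactly. They do not depend on the weights, leak, threshold, reset or latency. They never equal the branching values, since $\alpha>2$. By (3), they tend to $(2,2,1)$ as $p\to0$.

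The mechanism is as follows. Shared input moves the whole voltage distribution toward or away from threshold on every time scale. Among $N^x$ consecutive bins, the weakest carries a fraction of about $N^{-\gamma x}$ of the expected spikes. A run of this length therefore needs about $N^{\gamma x}$ spikes to avoid an empty bin. The number of stretches with that many spikes is about $N^{G(x)}$.

**Effect of the bin width**

The mean inter-spike interval of the pooled train is of order $1/N$. Theorem 1 needs somewhat wider bins because neurons fire only at deliveries, and deliveries leave gaps.

**Theorem 2.** *In the same module, let $\Delta$ be $t_1-t_0$ divided by the number of spikes in $[t_0,t_1]$. Whp every avalanche has $T\le(\ln N)^3$. For $0\le z<1-a_-$, in probability,*
$$\frac{\ln\#\{S\ge N^z\}}{\ln N}\to f(1-z).$$
*Sizes therefore follow a power law, in the sense of the Corollary, with exponent $1+\nu\in(1,2)$.*

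# Conclusion and Discussion

For this model, the structural explanation proposed in [4] is sufficient. A closed balanced module generates its own shared fluctuations, and its density determines all three exponents. Apart from (1), no parameter is tuned, and no bifurcation condition enters.

These avalanches are not branching cascades. Each is much shorter than the latency $d$, so none of its spikes causes another of its spikes. Power laws together with an exact crackling relation therefore need not indicate critical propagation, even in a network without external drive.

The result has definite limits. It concerns one module with instantaneous current-based synapses, whereas [4] simulates filtered conductances and coupled modules. It excludes strongly inhibition-dominated networks, where feedback is expected to cancel shared input [17]. It covers any fixed observation period of the stated kind, but does not show that activity lasts forever. It is asymptotic, and $f$ is not obtained in closed form. We do not claim to reproduce the values measured in [4] with 500 neurons, where $\tau\approx2.1$.

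# Method

Put $K=(\ln N)^2$ and $t_2=t_1+1$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. The constants $c,C$ may change from line to line. Small exponents are chosen in the order $\varepsilon,\kappa,\eta$, so $\eta$ can be made small compared with any exponent that does not depend on it.

We quote four results.

- **Strong approximation.** The first $n$ partial sums of bounded, centered, i.i.d. variables can be coupled to a Brownian motion of matching variance so that the maximal error exceeds $C\ln n+y$ with probability at most $Ce^{-cy}$ [18]. The same holds on $[0,n]$ for a centered renewal counting process with bounded, positive, nonconstant increments [19].
- **Harris's inequality.** Increasing functions of independent variables are nonnegatively correlated. This includes functions increasing in the increments of a Brownian motion [20].
- **Prékopa's theorem.** The Gaussian measure of a translate of a convex set is log-concave in the translation [21].
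- **Borell's inequality.** Let $W,\tilde X$ be standard Brownian motions with correlation $\sqrt p$, and let $E$ be an event of $\tilde X$. If $\lambda>0$ and $w=1-p(1+\lambda)>0$, then $E[P_W(E)^{-\lambda}]\le P(E)^{-\lambda/w}$ [22].

**Analysis of the Brownian model with shared input**

*Proof of Proposition 1. Step 1: limits and concavity.* Let $Y^y=y-X$, and define
$$Z^-(R)=P_W\big(Y^1>0\text{ on }[0,R],\ Y^1(R)\ge\sqrt R\big),$$
$$Z^+(R)=\sup_{y>0}e^{-y}E_W\big[e^{Y^y(R)/\sqrt R};\ Y^y>0\text{ on }[0,R]\big].$$
Cut time into consecutive pieces of lengths $R_1,\ R_1R_2,\dots,\ R_1\cdots R_n$, with all $R_j\ge4$ and total length $R$. The Markov property and scaling give
$$\prod_jZ^-(R_j)\le Z(R)\le e\prod_jZ^+(R_j),\tag{5}$$
where factors from different pieces are independent.

Subtracting $u/\sqrt R$ from $B(u)$ maps the event defining $Z$ into the event defining $Z^-$. This shift has Cameron-Martin norm one, so Hölder's inequality gives
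$$Z^-(R)\ge c_\varepsilon Z(R)^{1+\varepsilon}.\tag{6}$$
For $Z^+$, put $L=\ln R$. The event $|W(R)|>L^{2/3}\sqrt R$ has probability smaller than any power of $R$. Outside it, treating $y\le L^2$ by Hölder's inequality and $y>L^2$ directly gives
$$Z^+(R)\le R^{o(1)}\big(Z'^{\,1-\varepsilon}+e^{-L^2/2}\big),$$
where $Z'$ has the law of $Z(R/L^4)$.

Let $f_-(a_1),f_-(a_2)$ be finite. By (6), there are large fixed $R_1,R_2$ with
$$P\big(Z^-(R_i)\ge R_i^{1/2-a_i-\varepsilon}\big)\ge R_i^{f_-(a_i)-1-\varepsilon}.$$
Use these two ratios in (5), in logarithmic proportions $\vartheta$ and $1-\vartheta$. Since $Z$ is monotone in $R$, the lower-limit version of $f_-$ at $\vartheta a_1+(1-\vartheta)a_2$ is at least $\vartheta f_-(a_1)+(1-\vartheta)f_-(a_2)$. This proves both concavity and equality of the limits. The same argument with $Z^+$ applies to $f_+$. By their definitions, $f_\pm$ are upper semicontinuous, $f_-$ is nondecreasing, $f_+$ is nonincreasing, and $\max(f_-,f_+)=1$.

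*Step 2: bounds.* The process $\tilde X=\sqrt{1-p}\,X$ is a standard Brownian motion with correlation $\sqrt p$ with $W$. The event $E=\{\max_{[0,R]}X<1\}$ has probability of order $R^{-1/2}$. Borell's and Markov's inequalities, optimized over $\lambda$, give
$$f_+(a)\le1-\frac1p\Big(\sqrt{(1-p)(a-\tfrac12)}-\sqrt{\tfrac12}\Big)^2\quad\text{if }(1-p)(a-\tfrac12)\ge\tfrac12.\tag{7}$$

Let $\psi(u)=\sqrt{1+u}-1$. By Prékopa's theorem, used similarly in [12], $b\mapsto\ln P(\tilde X+b\psi\in E)$ is concave. Its derivative at $0$ is
$$\psi'(R)\,E[\tilde X(R)\mid E]+\frac14\int_0^R(1+u)^{-3/2}E[\tilde X(u)\mid E]\,du.$$
On $E$ we have $\tilde X\le1$. For $1\ll u\ll R$, the reflection principle shows that $-\tilde X(u)/\sqrt u$ has limiting conditional density proportional to $y^2e^{-y^2/2}$, $y>0$, whose mean is $\sqrt{8/\pi}$. The derivative is thus at most $-(1+o(1))L/\sqrt{2\pi}$.

Let $P_b$ be the law under which $W$ is shifted by $b\psi/\sqrt p$, with $b\ge0$. We have shown that
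$$E_bZ\le R^{-1/2-b/\sqrt{2\pi}+o(1)}.$$
The shift has squared norm $v\sim b^2L/(4p)$, and $\ln(dP_b/dP)=v/2+O(\sqrt v)$ in $P_b$-probability. Markov's inequality under $P_b$, with $b=\sqrt{2\pi}(a-1)$, therefore gives
$$f_+(a)\ge1-\frac{\pi(a-1)^2}{4p}\qquad(a\ge1).\tag{8}$$
For $0<\lambda<1$, Hölder's inequality gives $EZ^\lambda\le(E_bZ)^\lambda e^{\lambda v/(2(1-\lambda))}$. Optimizing $b$ and applying Markov's inequality yields
$$f_-(a)\le1+\lambda(a-1)-\frac p\pi\lambda(1-\lambda).\tag{9}$$

*Step 3: shape.* Put $a_0=\inf\{f_-=1\}$. It is finite by (7), and at least $1+p/\pi$ by (9). In particular $f(1)<1$. Semicontinuity gives $f(a_0)=1$. Concavity, (7) and (8) give the unique zero $\gamma$ and the bounds (3).

Since $Z\le1$, we have $f_-=-\infty$ below $1/2$. Since $EZ\asymp R^{-1/2}$, Markov's inequality and a decomposition according to the value of $\ln Z/\ln R$ give $\sup_a(f_-(a)-a)=0$. The supremum is attained at some $a_1\in[1/2,1)$. Hence $a_-\le a_1$ and $f(1)>0$. By concavity,
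$$0<\frac{1-f(1)}{a_0-1}\le\nu\le\frac{f(1)-a_1}{1-a_1}<1.$$
The lower bound and $\gamma>a_0$ give $\alpha>2$. The inequalities $f(1)<1$ and $\nu<1$ give $\alpha<1+\gamma$. The bounds on $\tau$ follow. ∎

Put $r=1/(\gamma-a_0)$. Then $r\gamma>1$, and concavity gives $f(a)\le-r(a-\gamma)$ for $a\ge\gamma$. If $p\le0.17$, then (3) and $a_0\ge1+p/\pi$ give $\gamma-a_0<0.96$, so $r>1$.

For $u<u'$ define
$$Z_{u,u'}(y)=P_W\Big(\max_{[u,u']}X-X(u')<y\Big).$$
This is the probability that a path at distance $y$ from threshold at time $u'$, traced backward, does not meet the threshold before reaching time $u$. It has the law of $Z((u'-u)/y^2)$. Let $Z_{u,u'}(y,y')$ be the same probability with the added requirement that the distance at time $u$, namely $y+X(u')-X(u)$, is at least $y'$.

Outside a negligible event,
$$|W(u)-W(u')|\le\ln N\,\sqrt{|u-u'|\vee N^{-1}}\quad\text{on }[0,1].$$
We discard that event. Then, for $\ell\ge1/N$, a displacement of $X$ larger than $K\sqrt\ell/2$ within time $2\ell$ has negligible $P_W$-probability.

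Put $u_1=N^{-2\eta}$. For $u\ge2u_1$, define the *load* of the block $(u,u+\ell]$ by
$$h(u,\ell)=N\sqrt\ell\;Z_{u_1,u}(K\sqrt\ell).$$
It depends only on $W$ before $u$. For $\ell=N^{x-1+o(1)}$, the definition of $f_-$ gives
$$P\big(h(u,\ell)\ge N^z\big)\le\ell^{\,1-f_-((1-z)/(1-x))-o(1)},\tag{10}$$
where the error vanishes as $N\to\infty$ and then $\eta\to0$. If the value of $f_-$ is $-\infty$, any fixed negative number may replace it.

**Lemma 2.** *Fix $\varepsilon,\kappa>0$. Let $1/N\le\ell'<\ell$ and $\Lambda=\ell/\ell'\ge N^\kappa$.*

*(a) Let $a_-<a\le1$. Except with probability $N^{-\kappa'}$, where $\kappa'>0$, there are $\Lambda^{f(a)-\varepsilon}$ points $u'\in[u,u+\ell]$, at least $2\ell'$ apart, with*
$$\Lambda^{-1/2}Z_{u,u'}(\sqrt{\ell'},\sqrt\ell)\ge\Lambda^{-a-\varepsilon}.$$
*We may also require at each of them a prescribed event of the increments of $W$ on $[u',u'+2\ell']$, if these events have probability bounded below.*

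*(b) On an event of the increments of $W$ on $[u,u+\ell]$, of probability tending to one, some block $(u',u'+\ell']\subset(u,u+\ell]$ has $h(u',\ell')\le\Lambda^{-\gamma+\varepsilon}h(u,\ell)$, up to a negligible term.*

*(c) For fixed $a$, the probability that some $u'\in\ell'\mathbb Z\cap(u,u+2\ell]$ has $\Lambda^{-1/2}Z_{u,u'}(\sqrt{\ell'}/2)\le\Lambda^{-a}$ is at most $\Lambda^{-r(a-\gamma)+o(1)}$.*

*Proof.* Part (c) is a union bound for $a\ge\gamma$ and is trivial otherwise.

For (a) and (b), fix a large integer $k$, and put $R=\Lambda^{1/k}$ and $\ell_j=\ell R^{-j}$. Form a tree of times with root $u$. A point $v$ of level $j$ has the children $v'=v+\ell_j/2+2i\ell_{j+1}$, $0\le i<\lfloor R/4\rfloor$. A child is kept if its parent is kept and it passes a test on the increments of $W$ on $[v,v']$.

Suppose that tests fail with probability at most $R^{-4}$ in the first three levels, and later succeed with probability at least $R^{\vartheta-1}$, where $\vartheta>0$. With probability $1-O(1/R)$, at least $cR^3$ points are kept at level three. Whether $v$ is kept is decided before time $v$, whereas the tests of its children use later increments. Hence, in time order, the kept points of one level have i.i.d. offspring numbers, bounded by $R$ and with mean at least $R^\vartheta/5$. By Chebyshev's inequality, the guaranteed population grows by a factor $R^\vartheta/10$ at each level, except with probability $O(R^{-2})$. Thus at least $cR^{\vartheta(k-3)}$ points are kept at level $k$. The same argument shows that a positive fraction of this number pass one more test on $[u',u'+2\ell']$.

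For (a), test whether
$$R^{-1/2}Z_{v,v'}(\sqrt{\ell_{j+1}},\sqrt{\ell_j})\ge R^{-a-\varepsilon/2}.$$
The proof of (6) applies, with a shift of squared norm at most two. So $\vartheta$ can be taken arbitrarily close to $f(a)$. In the first three levels use the threshold $R^{-C}$, with $C$ supplied by (7). By the Markov property, the product of the tested quantities along a branch is a lower bound for the quantity in (a). Taking $k$ large proves (a).

For (b), keep all points in the first three levels. Afterwards test whether $R^{-1/2}Z_{v,v'}(K\sqrt{\ell_{j+1}})\le R^{-\gamma+\varepsilon/2}$. Since $f_+>0$ below $\gamma$, some $\vartheta>0$ works. The Markov property gives, up to a negligible term,
$$h(v',\ell_{j+1})\le R^{-1/2}Z_{v,v'}(K\sqrt{\ell_{j+1}})\,h(v,\ell_j).$$
Multiply along a surviving branch and take $k$ large. ∎

**Reduction of the spiking network**

Each neuron fires at most a constant number $m_0$ of times before $t_2$. Call $j$ *ready* when one of its spikes is in the exponential phase of its latency. With $n_j(t)$ the spike count, the indicator of readiness is $e_j=\sum_{m\le m_0}e_{j,m}$, where
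$$e_{j,m}(t)=1_{\{n_j(t-d)\ge m\}}\big(1_{\{D_j(t-d)\ge m-1\}}-1_{\{D_j(t)\ge m\}}\big).\tag{11}$$
Each ready neuron delivers at rate one.

An initial spike is still undelivered at $t_2$ with probability at least $e^{-t_2}$. So, outside an exponentially unlikely event, at least $cN$ neurons of each type are ready throughout $[d,t_2]$. Consequently, outside a negligible event, every interval $I\subset[d,t_2]$ with $|I|\ge K/N$ contains between $cN|I|$ and $CN|I|$ deliveries. We assume both properties from now on.

Let $\mu$ be the Bernoulli law of a row $A_j=(A_{jk})_k$. The *record* is the list of delivery times $\sigma_k$ and sources $j_k$. The spikes of a neuron are a function of its row and the record, and this function is the same for all neurons. The next lemma uses the product structure familiar from communication protocols [23].

**Lemma 3.** *(a) Given the record up to any $t\le t_2$, the rows are independent. Their densities $\rho_j$ with respect to $\mu$ satisfy $E\|\rho_j\|_{L^2(\mu)}^2\le e^{t_2}$.*

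*(b) For $t\le t_2$, $\ E\big(\sum_js_je_j(t)\big)^2\le CN$.*

*Proof.* Given $A$, the record has density $\prod_jL_j$, where $L_j=e^{-\int e_j}\prod_{k:j_k=j}e_j(\sigma_k-)\le1$. The factor $L_j$ depends on $A$ only through $A_j$. This proves independence, with $\rho_j=L_j/\bar L_j$ and $\bar L_j=\int L_j\,d\mu$. Since $L_j^2\le L_j$, the expectation $E\|\rho_j\|^2$ is at most the integral of $\prod_{i\ne j}\bar L_i$ over all records. That integral equals $e^t$, because $e^{-t}\prod_{i\ne j}\bar L_i$ is the density of the record when source $j$ is replaced by a unit-rate Poisson process.

For (b), condition on the record up to $t_2$ and fix a row value $\omega$. Given $A$, the processes
$$M_{j,m}(t)=1_{\{D_j(t)\ge m\}}-\int_0^te_{j,m}$$
are bounded martingales without common jumps. Let $n^\omega$ and $M^\omega_{j,m}$ be computed from the record with the row set to $\omega$. For $i\ne j$, conditional independence gives
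$$E\big[\rho_i(\omega)M^\omega_{i,m}\,\rho_j(\omega)M^\omega_{j,m}\big]=\mu(\omega)^{-2}E\big[1_{\{A_i=A_j=\omega\}}M_{i,m}M_{j,m}\big]=0.$$
In the same way, $E[(\rho_i(\omega)-1)(\rho_j(\omega)-1)]=0$. By (a), the three sums
$$\sum_j(\rho_j-1),\qquad\sum_js_j(\rho_j-1),\qquad\sum_js_j\rho_jM^\omega_{j,m}(t)\tag{12}$$
are $O(\sqrt N)$ in $L^2(P\otimes\mu)$.

Put $z_m(t)=\sum_js_j\rho_j(\omega)1_{\{D_j(t)\ge m\}}$. By (1), $z_0=O(\sqrt N)$ in this norm. By (11),
$$z_m(t)=\int_0^t1_{\{n^\omega(t'-d)\ge m\}}\big(z_{m-1}(t'-d)-z_m(t')\big)\,dt'+\sum_js_j\rho_jM^\omega_{j,m}(t).$$
Gronwall's inequality and induction on $m$ give $z_m(t)=O(\sqrt N)$. The conditional mean of $\sum_js_je_j(t)$ is the integrand above, summed over $m$ and integrated over $\mu$. Its conditional variance is $O(N)$ by (a). ∎

Let $n_E,n_I$ be the numbers of ready neurons of each type, and $n=n_E+n_I$. Define a second law $Q$ by changing the individual delivery rates to $qn/n_E$ and $(1-q)n/n_I$ whenever $n_E,n_I>0$. The total rate is unchanged, but each delivery is now excitatory with probability exactly $q$.

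**Lemma 4.** *(a) Events whose $Q$-probability tends to zero have $P$-probability tending to zero.*

*(b) If $d<t'$ and $t'+t_{\rm ref}<t''\le t_2$, the number of spikes in $[t',t'']$, divided by $N$, is bounded away from zero in probability.*

*Proof.* By Lemma 3(b), the relative entropy of $P$ with respect to $Q$ is at most
$$E\int_d^{t_2}\frac{(n_E-qn)^2}{q(1-q)\,n}\,dt\le C.$$
Hence $P(E)\le(C+\ln2)/\ln(1/Q(E))$, which proves (a). This remains valid when the same auxiliary randomization is added to both laws.

For (b), let $F$ be the set of rows that would fire in $[t',t'']$, given the record. By (12) and conditional independence, the number of neurons that do so is $N\mu(F)+O(\sqrt N)$ in probability. Put $\bar t=t'+t_{\rm ref}$ and
$$I(\sigma,\sigma')=N^{-1/2}\sum_{\sigma<\sigma_k\le\sigma'}e^{\sigma_k/\tau_m}s_{j_k}\omega_{j_k}.$$
A neuron that does not fire in $[t',t'']$ has integrated freely since some $\sigma\le\bar t$. So $F$ contains
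$$\Big\{\inf_{\sigma\le\bar t}I(\sigma,\bar t)\ge-M\Big\}\cap\big\{I(\bar t,t'')\ge M+C\big\}.$$
The supremum of the $\mu$-means of these sums, in absolute value, is bounded in probability. This follows from the martingale maximal inequality under $Q$ and from (a).

For large $M$, the first event has $\mu$-probability at least $1/2$, by Kolmogorov's inequality applied to the $m$-th deliveries for each $m\le m_0$. The second has probability bounded below by the central limit theorem, since its independent terms are $O(N^{-1/2})$ and its variance is bounded below. Both events are increasing in the variables $s_j\omega_j$, so Harris's inequality finishes the proof. ∎

Put $\ell_0=N^{-\eta}$. A *window* is an interval $[t_*,t_*+3\ell_0]\subset[d,t_2]$ with $t_*\in\ell_0\mathbb Z$. There are $O(N^\eta)$ windows. The *past* of a window consists of the record and all spike times up to $t_*$, and the voltages at $t_*$ rounded down to multiples of $1/N$.

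Since $3\ell_0<d$, each neuron delivers at most once in the window. Given the past, these deliveries are independent of $A$, under both $P$ and $Q$. Renumber them $k=1,2,\dots$. The next lemma is related to the sampling of high-entropy sources in [24].

**Lemma 5.** *There are binary sequences $\tilde A_i=(\tilde A_{i,k})_k$ with the following properties.*

*(a) Whp, in every window and for every $i$, $\tilde A_{i,k}=A_{ij_k}$ for all but $O(1)$ values of $k$.*

*(b) Given the past and the deliveries in the window, the sequences are independent. The law $\tilde P$ of each and the i.i.d. Bernoulli law $P_0$ satisfy, for all events $E$ and all $\varepsilon>0$,*
$$\tilde P(E)\le C_{\varepsilon,\eta}P_0(E)^{1-\varepsilon},\qquad P_0(E)\le C_{\varepsilon,\eta}\tilde P(E)^{1-\varepsilon}.\tag{13}$$

*Proof.* The factor $L_i$ depends on the row only through its spike times. So, given the past, the rows are independent, and $A_i$ has the law $\mu$ conditioned on a set $\Omega_i$. This is the set of rows with the observed spike times and rounded voltage.

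Given the record, there are at most $N^C$ such sets, because spikes after time $0$ occur at deliveries. The sets of measure below $N^{-C-4}$ have total measure at most $N^{-4}$. By Lemma 3(a) and Cauchy-Schwarz, $\mu(\Omega_i)\ge N^{-C-4}$ except with probability $O(N^{-2})$.

Reveal $A_{ij_k}$ at time $\sigma_k$. Except with probability $N^{-3}$, the quantity $\mu(\Omega_i\mid\text{revealed entries})$ never falls below $N^{-3}\mu(\Omega_i)$. Indeed, its ratio to $\mu(\Omega_i)$ is the likelihood ratio of the revealed entries, and we may stop when it first falls that low.

For an unrevealed entry, let $b_j(t)$ be the conditional probability of $A_{ij}=1$, minus $p$. Superadditivity of relative entropy and Pinsker's inequality give
$$2\sum_jb_j(t)^2\le-\ln\mu(\Omega_i\mid\text{revealed entries})\le C\ln N.$$
Put $b^{(k)}=b_{j_k}(\sigma_k-)$. Every source delivers at rate at most one. The sum $\sum_k(b^{(k)})^2$ therefore has jumps at most one and compensator at most $\lambda=C\ell_0\ln N$. The exponential supermartingale with parameter $\ln(1/\lambda)$ shows that the sum exceeds $4/\eta$ with probability at most $e\lambda^{4/\eta}\le N^{-3}$.

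Set $\tilde A_{i,k}=A_{ij_k}$ if $|b^{(k)}|\le p(1-p)/2$ and $\sum_{m\le k}(b^{(m)})^2\le4/\eta$. Otherwise use an independent Bernoulli($p$) variable. A union bound proves (a).

Compare this construction with the one in which the retained entries are also unbiased. The likelihood ratio is the product, over retained $k$, of
$$1+\frac{b^{(k)}(\tilde A_{i,k}-p)}{p(1-p)}\in[\tfrac12,\tfrac32].$$
Under the unbiased law, each factor has conditional mean one, and any fixed real power of it has conditional mean at most $1+C(b^{(k)})^2$. All positive and negative moments of the ratio are thus bounded. Hölder's inequality gives (13). ∎

**Lemma 6.** *In each window there are a continuous increasing clock $u(t)$ with $u(t_*)=0$, numbers $y_i$ determined by the past, and paths $W,B_i$, with the following properties. Here $\zeta=CK/\sqrt N$.*

*(a) Whp the clock distorts lengths above $K/N$ by bounded factors. Neurons that are refractory at $t_*$ do not fire in the window. Every other neuron fires at most once, when a process at distance less than $\zeta$ from $y_i-\beta W-B_i$ first becomes nonpositive.*

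*(b) An event of $W$ with Wiener probability at most $N^{-\kappa}$, where $\kappa>2\eta$, whp occurs in no window.*

*(c) Given the past, the deliveries and $W$, the $B_i$ are independent. Each is comparable with Wiener measure as in (13).*

*(d) Whp at most $N^{3\eta}$ neurons per window have $y_i\le2K^3\zeta$, in all windows with $t_*\ge d+\ell_0$.*

*Proof.* Under $Q$, the total delivery rate in the window is a function of the past and of time, minus the number of deliveries so far. It does not depend on their types. Outside a negligible event, the weights $s^{(k)}=s_{j_k}$ are therefore i.i.d., centered, and independent of the past and the delivery times. Condition on the latter two.

Put $c_k=e^{\sigma_k/\tau_m}$, with $\sigma_0=t_*$. Until it fires, the rescaled distance $e^{t/\tau_m}(\theta-V_i)$ at the $k$-th delivery equals
$$y_i+\theta(c_k-c_0)-N^{-1/2}\sum_{m\le k}c_ms^{(m)}\tilde A_{i,m}+O(N^{-1/2}).\tag{14}$$
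We build the coupling for i.i.d. $\tilde A_i$ and apply the same coupling kernels to the actual sequences. By (13), negligible events remain negligible, and (c) holds.

Let $C_k=\sum_{m\le k}(s^{(m)})^2$. The identity $s^2=w_Ew_I+(w_E-w_I)s$ gives
$$C_k=w_Ew_Ik+(w_E-w_I)\sum_{m\le k}s^{(m)}.$$
Strong approximation of the renewal process with epochs $C_k$ now yields $\sum_{m\le k}s^{(m)}=W'(C_k)+O(K)$, for a standard Brownian motion $W'$. When $w_E=w_I$, use the partial-sum version instead. Given the weights, apply that version separately to the excitatory and inhibitory steps. This yields
$$\sum_{m\le k}s^{(m)}(\tilde A_{i,m}-p)=\sqrt{p(1-p)}\,B_i'(C_k)+O(K).$$

Let $\bar c$ be piecewise linear with $\bar c(w_Ew_Ik)=c_k$, and constant after the last delivery. It is monotone, bounded, and has slope $O(K/N)$. There are $O(N^{1-\eta})$ steps, so $|C_k-w_Ew_Ik|\le\sqrt N$ outside a negligible event. Hence $c_k-\bar c(C_{k-1})=O(K/\sqrt N)$. By Azuma's inequality, this replacement changes (14) by $O(K/\sqrt N)$. Summation by parts then turns (14), with the same accuracy, into
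$$y_i+\theta\big(\bar c(C_k)-c_0\big)-N^{-1/2}\int_0^{C_k}\bar c\;d\big(pW'+\sqrt{p(1-p)}\,B_i'\big).$$

Set $u(\sigma_k)=p(1-p)N^{-1}\int_0^{C_k}\bar c^{\,2}$ and interpolate. In this clock the last term is $\beta W''+B_i$, with standard Brownian motions. Absorb the second term into $W''$ to obtain $W$. This shift has slope $O(K)$ over a time $O(\ell_0)$, so its Cameron-Martin norm tends to zero. Cauchy-Schwarz, a union bound and Lemma 4(a) prove (b).

The input to any neuron varies by $o(1)$ within a window. A neuron released from $V_r$ therefore cannot reach threshold there, which completes (a).

A neuron counted in (d) has integrated freely since $t_*-\ell_0$. Consider its sum (14) in the preceding window, now averaging over the weights as well. Given the delivery times, the variables $s^{(m)}\tilde A_{i,m}$ are i.i.d. and centered under the reference law, and $t_*$ corresponds to a fixed index. By the reflection principle, a Brownian motion stays below a barrier for a time of order $\ell_0$ and ends within $y$ of it with probability $O(y^2/\ell_0)$. Strong approximation, removal of the drift and (13) therefore bound the probability for each neuron by $N^{-1+\eta+o(1)}$. Sum over neurons and windows, and apply Markov's inequality and Lemma 4(a). ∎

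**From voltage profiles to spike counts**

We now work in the clock of one window, at times $u\ge c\ell_0$. Put $\delta=16\zeta^2$, which is of order $K^2/N$. All block lengths lie in $[\delta,N^{-2\eta}]$. Call a non-refractory neuron *regular* if $y_i>2K^3\zeta$.

Given $W$, let $U_u(y)$ be the sum over regular neurons of the density of $y_i-X(u)$, killed at zero. Each term is the Gaussian density of variance $u$ at $y_i-\beta W(u)-y$, multiplied by the survival probability of a Brownian bridge. The second factor is nondecreasing in $y$.

Define $\bar U_u(y)$ by setting $y=0$ in the Gaussian factors only. Then $\bar U_u$ is nondecreasing and at most $N^{1+\eta}$. For $y\le K^2N^{-\eta}$, it equals $(1+o(1))U_u(y)$ up to a negligible term. Indeed, the Gaussian factor changes by $1+o(1)$ if $y_i\le K\sqrt{\ell_0}$, and is negligible otherwise. Put
$$g(u,\ell)=\sqrt\ell\,\bar U_u(\sqrt\ell),\qquad H=\max_{[u,u']}X-X(u),\qquad J(u,u')=E_W\,\bar U_u(H+2\zeta).$$

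**Lemma 7.** *Whp the following hold in all windows, for any polynomial number of blocks and unions of blocks chosen from the past, the deliveries and $W$. Here $u<u'\le u+2\ell$.*

*(a) A union of blocks contains at most $N^{2\eta}(1+\sum h)$ spikes, where the sum runs over their loads.*

*(b) The interval $(u,u']$ contains at most $N^{4\eta}(1+\sqrt\ell\,J(u,u'))$ spikes.*

*(c) Up to negligible terms, for $\ell'\le\ell$,*
$$g(u',\delta)\ge\tfrac12\sqrt\delta\,J(u,u')\,Z_{u,u'}(\sqrt\delta/2),\qquad g(u',\ell')\ge\tfrac12\sqrt{\ell'/\ell}\;Z_{u,u'}(\sqrt{\ell'},\sqrt\ell)\,g(u,\ell).$$

*(d) Every empty bin of Theorem 1 contains a point $u'\in\delta\mathbb Z$ with $g(u',\delta)<N^\eta$.*

*(e) If $g(u,\ell)\ge N^\eta$ and $|W-W(u)|\le\sqrt\ell$ on $[u,u+2\ell]$, then $(u+\ell,u+2\ell]$ contains at least $N^{-\eta}g(u,\ell)$ spikes.*

*Proof.* Consider one event for each $B_i$, with Wiener probabilities summing to $m$. By Lemma 6(c) and Chernoff's bounds, at most $N^{\eta/4}(1+m)$ of these events occur. If $m\ge N^{\eta/2}$, at least $N^{-\eta/4}m$ occur. Both statements fail with negligible probability.

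By Lemma 6(a), a spike of $i$ in $(u,u']$ requires that the path started at $y_i+\zeta$ is alive at $u$, at distance at most $H+2\zeta$. A spike is guaranteed if the path started at $y_i-\zeta$ is alive at $u$, at distance at most $H-2\zeta$.

For a regular neuron, changing the starting point by $\pm\zeta$ changes these probabilities by at most a factor two, up to a negligible term. To see this, stop at time $(K^2\zeta)^2$. Absorption before then is negligible. The Gaussian densities at that time have ratio $1+O(1/K)$ outside a negligible set.

Killed densities evolve by
$$U_{u'}(y)=E_W\Big[U_u\big(y+X(u')-X(u)\big);\ \max_{[u,u']}X-X(u')<y\Big].\tag{15}$$
For any starting point, the density at time $u_1$ is at most $N^\eta$. By (15), the density at $u$ is at most $N^\eta Z_{u_1,u}(y)$. Integrating over $y\le K\sqrt\ell$ proves (a).

For regular neurons, the sum of the relevant probabilities is at most $CK\sqrt\ell\,J(u,u')$, up to a negligible term. Together with Lemma 6(d), this proves (b).

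For (c), take $y=\sqrt\delta=4\zeta$ in (15) and restrict to $\max X-X(u')<2\zeta$. On this event the argument of $U_u$ exceeds $H+2\zeta$. Both the event and $\bar U_u(H+2\zeta)$ are increasing in the increments of $B$, so Harris's inequality gives the first bound. The second follows from (15) and the monotonicity of $\bar U_u$.

Every bin of Theorem 1 contains $K$ consecutive $\delta$-blocks. Outside a negligible event, $W$ has a nonnegative increment on one of them, say $(u',u'+\delta]$. A path at distance in $[\sqrt\delta,2\sqrt\delta]$ then produces a spike in this block with probability at least $c$. This proves (d).

For (e), use paths at distance in $[(\beta+1)\sqrt\ell,(\beta+2)\sqrt\ell]$ at time $u$. With probability at least $c$, the path $B$ moves by less than $\sqrt\ell/2$ in the first block and rises by $(2\beta+4)\sqrt\ell$ in the second. ∎

**Counting avalanches**

*Proof of Theorem 1.* Assign each avalanche to a window whose middle third contains its beginning. We estimate expected numbers of blocks under Wiener measure. Markov's inequality and Lemma 6(b) turn these estimates into whp bounds over all windows, at a cost $N^{\kappa+\eta}$. Below, $o(1)$ vanishes as $N\to\infty$, then $\eta\to0$, then $\kappa\to0$.

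*Step 1: upper bound for durations.* Fix $0<x<1$. Tile the clock by blocks of length $\ell=N^{x-\kappa-1}$, and put $n=\lfloor N^{\kappa/2}\rfloor$. A run of $N^x$ nonempty bins covers $n$ consecutive blocks. Call a block *heavy* if its load is at least $N^{\gamma x-(\gamma+3)\kappa}$.

Apply Lemma 2(b) with $\varepsilon=\kappa$ and $\ell'=C\Delta$, so that an $\ell'$-block contains a whole bin. Its events are independent for different blocks. Outside a negligible event, they occur in at least half of any $n$ consecutive blocks.

If none of these $n$ blocks is heavy, we obtain $n/2$ disjoint $\ell'$-blocks of load at most $N^{-\kappa}$. By Lemma 7(a), they contain fewer than $n/2$ spikes in total. One of them then contains an empty bin, which is impossible. So every such run contains a heavy block, and (10) gives
$$\#\{T\ge N^x\}\le N^{G(x)+o(1)}.\tag{16}$$
For $x>x_*$, whp no run of this length begins in $[t_0,t_1]$.

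*Step 2: upper bound for sizes.* Fix $0<x<x_*$. Let $\kappa\le x'<x_*$ and $z\ge\gamma\max(x,x')$. Then $(1-z)/(1-x')\le a(x)$. Consider an avalanche with $N^{x'-\kappa}\le T\le N^{x'}$ and $S\ge N^z$.

Put $\ell=N^{x'+\kappa-1}$. The avalanche and the empty bin after it lie in some $(u,u+\ell]$ with $u\in(\ell/2)\mathbb Z$. By Lemma 7(a), $h(u,\ell)\ge N^{z-\kappa}$. Take $u'$ in the empty bin as in Lemma 7(d). Parts (b) and (c) of that lemma give
$$\sqrt{\delta/\ell}\;Z_{u,u'}(\sqrt\delta/2)\le N^{-z+\kappa}.$$
The condition on the load concerns $W$ before $u$. The existence of such a $u'$ concerns its increments after $u$. These events are independent, and their probabilities are bounded by (10) and Lemma 2(c). Each block holds at most $N^{2\kappa}$ such avalanches. Their number is therefore at most
$$N^{(1-x')f(a(x))-r(z-\gamma x')+o(1)}.\tag{17}$$
For $z=\gamma x$ and $x'\le x$, the exponent is at most $G(x)-(r\gamma-1)(x-x')+o(1)$. Summing over finitely many $x'$ and using (16) gives $\#\{S\ge N^{\gamma x}\}\le N^{G(x)+o(1)}$.

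*Step 3: lower bound.* Fix $0<x<x_*$ and put $\ell_1=N^{-2\eta}$. By Lemma 4(b), an interval slightly smaller than $[t_0,t_1]$ contains at least $N/\ln N$ spikes whp. Tile it, window by window, with blocks of length $\ell_1/K^2$. Applying Lemma 7(b) to the fullest block gives a grid point $v$ with $g(v,\ell_1)\ge N^{1-7\eta}$.

There are only $N^{2\eta+o(1)}$ possible points $v$, so Lemma 2(a) holds whp at all of them. Use it between the scales $\ell_1$ and $\ell=N^{x+\kappa-1}$, with $a$ slightly below $a(x)$. By Lemma 7(c), we obtain $N^{G(x)-o(1)}$ points $u$, at least $2\ell$ apart, with
$$g(u,\ell)\ge N^{\gamma x+(\gamma+3)\kappa}.$$
We also require at each of them that $|W-W(u)|\le\sqrt\ell$ on $[u,u+2\ell]$, and that the event in Lemma 2(c) fails for $\ell'=\delta$ and $a=\gamma+\kappa$. These requirements have joint probability bounded below.

For $u'\in(u+\ell,u+2\ell]$, we then have $J(u,u')\ge c\,\bar U_u(\sqrt\ell)$. Lemma 7(c) gives $g(u',\delta)\ge N^\kappa$ at all such points of $\delta\mathbb Z$. By Lemma 7(d) and (e), the block $(u+\ell,u+2\ell]$ contains no empty bin and at least $N^{\gamma x}$ spikes. These spikes belong to one avalanche with $T\ge N^x$. By Step 1, it begins in $[t_0,t_1]$.

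Several blocks might belong to the same avalanche. However, concavity gives
$$G(x')+x'\le G(x)+x-(\alpha-2)(x'-x)\qquad(x'\ge x).$$
By (16), the avalanches with $T>N^{x+\varepsilon}$ account for at most $N^{G(x)-(\alpha-2)\varepsilon+o(1)}$ of our blocks. This is a vanishing fraction, since $\alpha>2$. Every other avalanche accounts for at most $N^\varepsilon$ blocks. As $\varepsilon$ can be made arbitrarily small, for each fixed $\varepsilon>0$,
$$\#\{N^x\le T\le N^{x+\varepsilon},\ S\ge N^{\gamma x}\}\ge N^{G(x)-o(1)}.\tag{18}$$

*Step 4: the total number.* Each $\delta$-block meets $O(K^2)$ avalanches. By Lemma 7(a), the number of nonempty $\delta$-blocks in a window is at most $N^{2\eta}(1+\sum\min(1,h))$. Split the loads according to their exponent and use (10). The expected sum is at most
$$1+\max_{1\le a\le2}N^{f_-(a)+1-a+o(1)}\le N^{f(1)+o(1)},$$
because $f_-(a)\le f(1)+\nu(a-1)$ and $\nu<1$. The matching lower bound follows from (18) as $x\downarrow0$. This completes (i).

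*Step 5: size and duration.* Since $G$ is strictly decreasing, (i) shows that avalanches with $S>N^{\gamma x+\varepsilon}$ or $T>N^{x+\varepsilon}$ are polynomially fewer than $N^{G(x)}$. By Step 2, so are those with $S\ge N^{\gamma x}$ and $T<N^{x-\varepsilon}$. This proves (ii).

The lower bound in (iii) follows from (16) and (18). For the upper bound, recall that $r>1$. Take $x\le x'\le x+\varepsilon$ and $z\ge\gamma x'$. By (17), the avalanches in this duration class with $N^z\le S\le N^{z+\kappa}$ contain at most $N^{G(x)+\gamma x'+o(1)}$ spikes. Since $S\le m_0N$, finitely many classes suffice. The remaining avalanches have $S\le N^{\gamma(x+\varepsilon)}$. Dividing by (18) proves (iii). ∎

*Proof of Theorem 2.* By Lemma 4(b), $c/N\le\Delta\le C/N$ with probability arbitrarily close to one, for suitable constants. The total delivery rate is at most $N$. So a time cell of length $2C/N$ has no delivery with conditional probability at least $e^{-2C}$, and such a cell contains an empty bin. Whp one occurs among any $K$ consecutive cells. Hence $T=O(K)$.

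Each avalanche now meets $O(1)$ $\delta$-blocks, and each block meets $O(K^2)$ avalanches. For $z>0$, the upper bound follows from Lemma 7(a) and (10). For $z=0$ it is Step 4.

For the lower bound, start from the point $v$ of Step 3. Apply Lemma 2(a) down to the scale $\delta$, with $a$ slightly below $1-z$ and with the condition on $W$ from Lemma 7(e). Parts (c) and (e) of Lemma 7 give $N^{f(1-z)-o(1)}$ disjoint blocks with at least $N^{z+\kappa}$ spikes each. Each of them meets an avalanche of size at least $N^z$. ∎
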